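\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ftheorem}{Featured Theorem}
\renewcommand{\theftheorem}{\Alph{ftheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\begin{document}

\title{An elementary proof for the conditioning\\ of incoherent sub-dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schnass recently proved a tail bound for the norm of a principal sub-matrix
chosen by coherence rejective sampling, and deduced that a random incoherent
sub-dictionary of a coherent dictionary is well-conditioned. We give a short,
self-contained proof of this theorem in its general form. It needs no
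decoupling, no martingales and no matrix concentration inequality. Clipping the
large entries reduces the problem to independent sampling, where the moments
can be bounded with the Cauchy--Schwarz inequality and Parseval's identity. We
obtain the same exponent under the same assumptions, while the prefactor $108K$,
for a $K\times K$ matrix, drops to $3S$, where $S\leq K$ is the sum of the
selection probabilities.
\end{abstract}

\section{Introduction}

Let $\Phi=(\phi_1,\ldots,\phi_K)\in\R^{d\times K}$ be a dictionary, that is, a
matrix with unit norm columns, called atoms. A sparse signal $\Phi_Ix_I$
determines its coefficients stably only if the sub-dictionary
$\Phi_I=(\phi_i)_{i\in I}$ is well-conditioned. When all inner products between
distinct atoms are small, most supports $I$ of moderate size have this property,
\cite{tr08,chda12,rusc21}. Highly redundant Gabor or wavelet frames, however,
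contain many nearly parallel atoms, and one such pair in $I$ ruins the
conditioning. Schnass, \cite{sc26}, therefore proposed to select atoms
independently and to reject every support containing a coherent pair. She proved
the following statement with $54K$ in place of $3S$.

\begin{ftheorem}\label{featured}
Let $\Phi$ be a $d\times K$ dictionary, $0<S<K$ and $\mu_0>0$. Put each index
into $I$ independently with probability $S/K$, and let $\P_\mu$ be the resulting
distribution conditioned on $|\ip{\phi_i}{\phi_j}|\leq\mu_0$ for all distinct
$i,j\in I$. If $r\geq 6\|\Phi\|^2S/K$, then
\[
\P_\mu\big(\|\Phi_I^t\Phi_I-\mathbb{I}\|\geq r\big)\leq
3S\exp\left(-\min\left\{\frac{r}{6\mu_0},
\frac{Kr^2}{36S\|\Phi\|^2}\right\}\right).
\]
\end{ftheorem}

For a tight frame we have $\|\Phi\|^2=K/d$, so the number of atoms disappears
from the bound.

The proof in \cite{sc26}, to our knowledge the only one so far, adapts the
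scheme of Chr\'etien \& Darses, \cite{chda12}, to dependent sampling. It combines
a tail decoupling inequality with three applications of Freedman's inequality,
two of them for matrices, and then balances three thresholds. We take a different
route. First we clip the large entries of the matrix, which changes no admissible
sub-matrix and lets us forget the rejection rule. Then we estimate how much one
multiplication by the random sub-matrix can enlarge a vector of low-degree
polynomials in the selection variables, and iterate.

The idea of bounding moments by letting a random matrix act on low-degree
polynomials is not ours. It was used, in the language of Fock spaces, by Heidary,
\cite{he26}, for the hollow Gram matrix of a sparse embedding, and by Bandeira,
Kunisky, Nizi\'c-Nikolac, Pesenti \& Wang, \cite{bknpw26}, for Gaussian series.
What we add is the clipping step and the observation that for principal
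sub-matrices the method comes down to one identity with four terms, namely
\eqref{identity} below. No result from these papers is needed.

Section~\ref{sec:model} sets up the model and states three short lemmas, whose
proofs are in the appendix. In Section~\ref{sec:main} we state and prove the
general theorem.

\section{Notation and Sampling Model}\label{sec:model}

For $I\subseteq[K]=\{1,\ldots,K\}$ let $D_I$ be the $K\times K$ orthogonal
projection onto the coordinates in $I$. We write $A^t$ for the transpose of a
matrix, $\|A\|$ for its operator norm and $\odot$ for the entry-wise product. As
in \cite{sc26}, $\|A\|_{2,1}$ and $\|A\|_{\infty,2}$ are the maximal Euclidean
norms of a column and of a row respectively, and
$\|A\|_{\infty,1}=\max_{i,j}|A_{ij}|$. Throughout we fix $p\in(0,1)^K$ and set
\[
S=\sum_i p_i,\qquad
\Lambda=\operatorname{diag}(\sqrt{p_1},\ldots,\sqrt{p_K}),\qquad
\alpha(A)=\max\{\|\Lambda A\|_{2,1},\|A\Lambda\|_{\infty,2}\}.
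\]
Thus $\alpha(A)^2$ is the largest of the weighted column sums
$\sum_ip_iA_{ij}^2$ and row sums $\sum_jp_jA_{ij}^2$.

\begin{definition}[Coherence rejective sampling, \cite{sc26}]\label{def:model}
Under the Poisson sampling measure $\P$ the coordinates of
$\delta\in\{0,1\}^K$ are independent with $\P(\delta_i=1)=p_i$, and the selected
set is $I=\{i:\delta_i=1\}$. Given a symmetric mask $M\in\{0,1\}^{K\times K}$
with zero diagonal, a set $F\subseteq[K]$ is called incoherent if $M_{ij}=0$ for
all $i,j\in F$. Coherence rejective sampling is the measure
$\P_\mu=\P(\,\cdot\mid I\text{ is incoherent})$.
\end{definition}

In statistical physics $\P_\mu$ is known as the hard-core model, and comparing it
with independent sampling is classical, see e.g.\ \cite{best94}. Our first lemma
is the standard coupling of the two. The bound on conditional probabilities
behind it is also used in \cite{sc26}.

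\begin{lemma}\label{lem:coupling}
There are random sets $I\subseteq J$ on a common probability space such that $I$
is distributed according to $\P_\mu$ and $J$ according to $\P$.
\end{lemma}

The larger set $J$ may contain coherent pairs, so we have to control the
corresponding matrix entries. The second lemma, an instance of the Schur test,
gives the price of clipping them.

\begin{lemma}\label{lem:clip}
Let $A\in\R^{K\times K}$ and $\tau>0$, and let $G$ be $A$ clipped at level
$\tau$, meaning $G_{ij}=\operatorname{sign}(A_{ij})\min\{|A_{ij}|,\tau\}$. Then
\[
\|\Lambda G\Lambda\|\leq\|\Lambda A\Lambda\|+\frac{\alpha(A)^2}{4\tau}.
\]
\end{lemma}

All expectations below refer to the product measure $\P$, and $\E_j$ averages
over $\delta_j$ alone. For $f:\{0,1\}^K\to\R$ we define the discrete derivative
\[
\nabla_jf=p_j^{-1}\,\E_j[(\delta_j-p_j)f].
\]
If $f$ does not depend on $\delta_i$, then neither does $\nabla_jf$. Writing
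$\delta_j=p_j+(\delta_j-p_j)$ shows that
\begin{equation}\label{parts}
\E[\delta_jfh]=p_j\,\E[(f+\nabla_jf)\,h]
\qquad\text{whenever $h$ does not depend on $\delta_j$.}
\end{equation}
The last lemma is the familiar bound of the total influence by the degree, cf.\
\cite[Chapter~8]{od14}.

\begin{lemma}\label{lem:degree}
If $f$ is a polynomial of degree at most $m$ in $\delta$, then
$\sum_jp_j\,\E(\nabla_jf)^2\leq m\,\E f^2$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{sec:lemmas}.

\section{Main result}\label{sec:main}

We now allow non-symmetric matrices, arbitrary masks and non-uniform selection
probabilities. A positive number divided by zero is read as $\infty$.

\begin{theorem}\label{main}
Let $H\in\R^{K\times K}$ have zero diagonal, let $M$ and $\P_\mu$ be as in
Definition~\ref{def:model}, and set $\bar M_{ij}=1-M_{ij}$. If
$\hat H\in\R^{K\times K}$ satisfies $\bar M\odot\hat H=\bar M\odot H$, then for
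every positive $r\geq6\|\Lambda\hat H\Lambda\|$
\[
\P_\mu(\|D_IHD_I\|\geq r)\leq 3S\exp\left(-\min\left\{
\frac{r}{6\|\bar M\odot\hat H\|_{\infty,1}},
\frac{r^2}{36\|\Lambda\hat H\|_{2,1}^2},
\frac{r^2}{36\|\hat H\Lambda\|_{\infty,2}^2}\right\}\right).
\]
\end{theorem}

Since $S\leq K$, this contains \cite[Theorem~6]{sc26}, where the prefactor is
$108K$ in general and $54K$ in the symmetric case. To deduce Featured
Theorem~\ref{featured}, take $p_i=S/K$ and $\hat H=H=\Phi^t\Phi-\mathbb{I}$, and
let $M_{ij}=1$ exactly if $|H_{ij}|>\mu_0$. The eigenvalues of $H$ lie in
$[-1,\|\Phi\|^2-1]$ and $\|\Phi\|\geq1$, so
$\|\Lambda H\Lambda\|\leq\|\Phi\|^2S/K$. The $k$-th column of the symmetric
matrix $H$ is $\Phi^t\phi_k$ with one entry set to zero, so also
$\alpha(H)^2\leq\|\Phi\|^2S/K$.

\begin{proof}[Proof of Theorem~\ref{main}]
If $\hat H=0$, then $D_IHD_I=0$ for every incoherent $I$ and we are done.
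Otherwise let $u\in(0,\infty)$ be the minimum in the exponent, and set
$\tau=r/(6u)$ and $a=r/(6\sqrt u)$. By the definition of $u$ we have
$\|\bar M\odot\hat H\|_{\infty,1}\leq\tau$ and $\alpha(\hat H)\leq a$.

\medskip\noindent
\emph{Step 1: Passing to independent sampling.}
Let $G$ be $\hat H$ clipped at level $\tau$. Since $a^2/(4\tau)=r/24$,
Lemma~\ref{lem:clip} gives the last of the bounds
\begin{equation}\label{Gbounds}
\|G\|_{\infty,1}\leq\tau,\qquad \alpha(G)\leq a,\qquad
\|\Lambda G\Lambda\|\leq c:=\frac{5r}{24}.
\end{equation}
Entries with $M_{ij}=0$ are not affected by the clipping, so for these
$G_{ij}=H_{ij}$. In particular $G$ has zero diagonal, and for every incoherent
$I$ and every $J\supseteq I$
\[
\|D_IHD_I\|=\|D_IGD_I\|\leq\|D_JGD_J\|.
\]
From now on $\delta$ is distributed according to $\P$. With
$D=\operatorname{diag}(\delta)$ and $X=DGD$, Lemma~\ref{lem:coupling} yields
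\begin{equation}\label{reduction}
\P_\mu(\|D_IHD_I\|\geq r)\leq\P(\|X\|\geq r).
\end{equation}

\medskip\noindent
\emph{Step 2: Multiplying once.}
Let $V_m$ be the set of random vectors $v$ with entries $v_i=\delta_if_i$, where
$f_i$ is a polynomial of degree at most $m$ that does not depend on $\delta_i$.
For such a vector
\[
\rms{v}^2:=\E\|v\|_2^2=\sum_ip_i\,\E f_i^2 .
\]
Set $\beta(x)=c+2a\sqrt x+\tau x$. We claim that for $m\geq1$ and $w\in V_{m-1}$
\begin{equation}\label{onestep}
Xw\in V_m\qquad\text{and}\qquad\rms{Xw}\leq\beta(m-\tfrac12)\,\rms{w}.
\end{equation}
Write $w_j=\delta_jg_j$ as in the definition of $V_{m-1}$ and let $v=Xw=DGw$.
Then $v_i=\delta_if_i$, where $f_i$ is obtained from $\sum_jG_{ij}\delta_jg_j$ by
setting $\delta_i=1$. Hence $v\in V_m$. For $i\neq j$ we apply \eqref{parts}
twice, first to $\delta_j$ with $h=\delta_ig_j$ and then to $\delta_i$ with
$h=f_i+\nabla_jf_i$, and get
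\[
\E[\delta_i\delta_jf_ig_j]
=p_j\,\E[\delta_ig_j(f_i+\nabla_jf_i)]
=p_ip_j\,\E[(f_i+\nabla_jf_i)(g_j+\nabla_ig_j)].
\]
As $Dv=v$ and $G$ has zero diagonal, it follows that
\begin{equation}\label{identity}
\rms{v}^2=\E\ip{v}{Gw}
=\E\sum_{i,j}p_ip_j\,G_{ij}\,(f_i+\nabla_jf_i)(g_j+\nabla_ig_j).
\end{equation}
We expand the product into four terms. The term without derivatives is
$\E\ip{\Lambda f}{(\Lambda G\Lambda)\Lambda g}$, which is at most
$c\rms{v}\rms{w}$. To the other three we apply the Cauchy--Schwarz inequality
with respect to $\E\sum_{i,j}p_ip_j$. By $\alpha(G)\leq a$ and
Lemma~\ref{lem:degree} we have
\begin{align*}
\E\sum_{i,j}p_ip_j(G_{ij}g_j)^2&\leq a^2\rms{w}^2, &
\E\sum_{i,j}p_ip_j(\nabla_jf_i)^2&\leq m\rms{v}^2,\\
\E\sum_{i,j}p_ip_j(G_{ij}f_i)^2&\leq a^2\rms{v}^2, &
\E\sum_{i,j}p_ip_j(\nabla_ig_j)^2&\leq(m-1)\rms{w}^2 .
\end{align*}
Each line bounds one of the terms with a single derivative. The two estimates on
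the right, together with $|G_{ij}|\leq\tau$, bound the term with two derivatives.
Altogether
\[
\rms{v}^2\leq\Big(c+a\sqrt m+a\sqrt{m-1}+\tau\sqrt{m(m-1)}\Big)\rms{v}\rms{w}.
\]
This proves \eqref{onestep}, because $\sqrt m+\sqrt{m-1}\leq2\sqrt{m-1/2}$ and
$\sqrt{m(m-1)}\leq m-1/2$. Since $G^t$ also has zero diagonal and satisfies
\eqref{Gbounds}, the claim holds for $X^t$ as well.

\medskip\noindent
\emph{Step 3: Iterating.}
For an integer $q\geq1$ let $Y=\cdots XX^tX$ be the alternating product with $q$
factors. Then $Y^tY=(X^tX)^q$ and $Y=YD$, so with the standard basis vectors
$e_k$
\[
\|X\|^{2q}\leq\operatorname{tr}(Y^tY)=\sum_k\|Y\delta_ke_k\|_2^2 .
\]
The vector $\delta_ke_k$ lies in $V_0$ and $\rms{\delta_ke_k}^2=p_k$. Applying
\eqref{onestep} $q$ times and using the concavity of $\log\beta$, we obtain
\[
\E\|X\|^{2q}\leq S\prod_{m=1}^q\beta(m-\tfrac12)^2\leq S\,\beta(q/2)^{2q}.
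\]
If $u\geq1$ we choose $q=\lfloor u\rfloor$, so that
\[
\beta(q/2)\leq\beta(u/2)
=\Big(\frac5{24}+\frac{\sqrt2}{6}+\frac1{12}\Big)r<\frac35\,r .
\]
Since $(3/5)^2<1/e$, Markov's inequality gives
$\P(\|X\|\geq r)\leq Se^{-q}\leq3Se^{-u}$. If $u<1$, we simply have
$\P(\|X\|\geq r)\leq\P(\delta\neq0)\leq S\leq3Se^{-u}$. In view of
\eqref{reduction} the theorem follows.
\end{proof}

\appendix
\section{Proof of Lemmas \ref{lem:coupling}, \ref{lem:clip} and
\ref{lem:degree}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Condition $\P_\mu$ on all coordinates except $\delta_\ell$. These select an
incoherent set $F$, and the conditional probability of $\delta_\ell=1$ is
$p_\ell$ if $F\cup\{\ell\}$ is incoherent and $0$ otherwise. Averaging over the
coordinates after $\ell$ gives
\[
\pi_\ell(\delta_1,\ldots,\delta_{\ell-1})
:=\P_\mu(\delta_\ell=1\mid\delta_1,\ldots,\delta_{\ell-1})\leq p_\ell .
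\]
Let $U_1,\ldots,U_K$ be independent and uniform on $[0,1)$. Recursively set
$\eta_\ell=1$ if $U_\ell<\pi_\ell(\eta_1,\ldots,\eta_{\ell-1})$ and $\eta_\ell=0$
otherwise. By the chain rule $\eta$ has distribution $\P_\mu$, so we can take
$I=\{\ell:\eta_\ell=1\}$ and $J=\{\ell:U_\ell<p_\ell\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
From $(|A_{ij}|-2\tau)^2\geq0$ we get
$|A_{ij}-G_{ij}|=\max\{|A_{ij}|-\tau,0\}\leq A_{ij}^2/(4\tau)$. So for all unit
vectors $x,y$
\[
|\ip{x}{\Lambda(A-G)\Lambda y}|
\leq\sum_{i,j}\frac{A_{ij}^2}{4\tau}\sqrt{p_ip_j}\,|x_iy_j|
\leq\sum_{i,j}\frac{A_{ij}^2}{4\tau}\cdot\frac{p_jx_i^2+p_iy_j^2}{2}
\leq\frac{\alpha(A)^2}{4\tau},
\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
The products $\xi_F=\prod_{j\in F}(\delta_j-p_j)/\sqrt{p_j(1-p_j)}$ for
$F\subseteq[K]$ are orthonormal under $\P$, and we can expand
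$f=\sum_{|F|\leq m}b_F\xi_F$. By the definition of $\nabla_j$ we have
$\sqrt{p_j}\,\nabla_jf=\sqrt{1-p_j}\sum_{F\ni j}b_F\,\xi_{F\setminus\{j\}}$, so
Parseval's identity yields
\[
\sum_jp_j\,\E(\nabla_jf)^2=\sum_j(1-p_j)\sum_{F\ni j}b_F^2
\leq\sum_F|F|\,b_F^2\leq m\,\E f^2.\qedhere
\]
\end{proof}

\end{document}
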